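\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Sidak}{{\v{S}}id{\'a}k}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newenvironment{proof}{\noindent {\bf Proof:}}{$\parallel$\medskip}

\begin{document}

\title{Multiple Decision Functions with a Common Randomizer:
Sharp Bounds on the FWER and FDR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete tests are made exact by auxiliary randomization. If each of $M$
independent tests has its own randomizer, hypotheses with identical data can
receive opposite decisions. This paper determines what happens to the two
classes of multiple decision functions of Pe\~na, Habiger and Wu when all
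tests use the same randomizer. The first class still strongly controls the
family-wise error rate (FWER). The second, which contains the
Benjamini--Hochberg (BH) procedure, loses control of the false discovery rate
(FDR). At nominal level $q$ its worst-case FDR over all $M$ is exactly
$q\log(e/q)$. For given $M$ the FDR is at most $q(2+\sqrt{\log M})$, and
the term $\sqrt{\log M}$ is sharp, including its constant. More generally,
the worst case is found to first order as $M\to\infty$ and $q\to0$ at any
relative rate. No other data-independent way of giving tied statistics equal
randomizers does asymptotically better for BH, and drawing one independent
randomizer per value has worst-case FDR one.
\end{abstract}

\noindent
{\bf Keywords and Phrases:} auxiliary randomizer; discrete tests; false
discovery rate; family-wise error rate; latent variable; randomized
$P$-value; ties.

\section{Introduction}

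Suppose that $M$ pairs of hypotheses are to be tested with independent
statistics that have discrete distributions, as happens with counts, ranks
and permutation tests. Such a test attains a prescribed size only with the
help of an auxiliary uniform variable. Pe\~na, Habiger and Wu \cite{PHW}
absorb this randomizer into the sample space, which becomes the product of a
data space and $[0,1]$. They then construct a class $\mathfrak{C}^\dagger$ of
procedures controlling the family-wise error rate (FWER) and a class
$\mathfrak{C}^*$ of procedures controlling the false discovery rate (FDR).
The sequential \Sidak\ procedure belongs to the first class and the
Benjamini--Hochberg (BH) procedure \cite{BH} to the second. Their theorems
assume that the randomized tests of the true null hypotheses are
independent, which calls for a separate randomizer for every test. Two
hypotheses with the same null distribution and the same observed statistic
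may then be decided differently.

This suggests a question. Do the two classes keep their guarantees if
the one factor $[0,1]$ supplies a single uniform variable, used by all $M$
tests? Each test would still have exact size, tied statistics would have
equal $P$-values, and there would be only one random number to report. There
is also reason for optimism, since all $P$-values increase with the common
randomizer, and positive dependence is usually harmless to BH.

We show that the answer is yes for $\mathfrak{C}^\dagger$ and no for
$\mathfrak{C}^*$, and we measure the failure. At small levels the FDR can be
inflated by a factor asymptotic to $\sqrt{\log M}$, and by no more. This lies
between the factor $1$ for independent tests and the factor $\log M$ for
arbitrarily dependent ones \cite{BY}. At a fixed level $q$ the worst-case FDR
tends to $q\log(e/q)$, which is about $0.20$ when $q=0.05$. The lower bounds
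hold however the randomizers of different values are coupled, so the
inflation is caused by giving ties equal $P$-values. It can be avoided by
applying the randomizer after the multiplicity adjustment, as
Section \ref{sec-rep} explains.

\section{Mathematical Setting}
\label{sec-setting}

Let $X$ be the data, let $\M=\{1,\ldots,M\}$, and let $\M_0\subseteq\M$ index
the true null hypotheses, with $M_0=|\M_0|$. The $m$th test uses a real
statistic $T_m=T_m(X)$, whose small values are significant, and a null
distribution function $F_m$, which may have jumps. We assume throughout:
\begin{itemize}
\item[(T1)] For $m\in\M_0$, the statistic $T_m$ has distribution function $F_m$.
\item[(T2)] The $T_m$, $m\in\M_0$, are mutually independent, and are jointly
independent of $(T_m: m\notin\M_0)$.
\end{itemize}
For $u\in(0,1)$ put
\begin{equation}
\label{pvalue}
P_m(u)=(1-u)F_m(T_m-)+uF_m(T_m).
\end{equation}
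Let $U_1,\ldots,U_M$ be randomizers, each of which is standard uniform given
$X$. The randomized $P$-value $P_m=P_m(U_m)$ is standard uniform for
$m\in\M_0$; see \cite{GM,HP}. The associated decision process is
$\delta_m(\alpha)=I\{P_m\le\alpha\}$. We speak of {\em separate randomizers}
if the $U_m$ are independent given $X$, and of a {\em common randomizer} if
$U_1=\cdots=U_M=U$. The exact size condition (D4) of \cite{PHW} holds in both
cases. Their independence condition (D3) holds in the first case, but
generally not in the second.

A multiple decision size function is a collection $\mathbf{A}=(A_m:m\in\M)$
of maps from $[0,1]$ to itself. Write $A_\bullet=\sum_{m\in\M}A_m$. With the
labels of \cite{PHW}, the conditions we need are these.
\begin{itemize}
\item[(A1)] $A_m(0)=0$ and $A_m(1)=1$ for all $m$.
\item[(A2)] Every $A_m$ is continuous and strictly increasing.
\item[(A4)] $M_0A_m(\alpha)\le A_\bullet(\alpha)$ for all $m\in\M_0$ and
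$\alpha\in[0,1]$.
\end{itemize}
Their remaining condition (A3) will play no role. The generalized $P$-values
are $\alpha_m=A_m^{-1}(P_m)$, and $S(\alpha)=\#\{m:\alpha_m\le\alpha\}$. For
$q\in(0,1)$ define, with $\inf\emptyset=1$,
\begin{eqnarray*}
\alpha^\dagger(q)&=&\inf\Big\{\alpha\in[0,1]:
\prod_{m:\,\alpha_m\ge\alpha}[1-A_m(\alpha)]<1-q\Big\},\\
\alpha^*(q)&=&\sup\{\alpha\in[0,1]:A_\bullet(\alpha)\le qS(\alpha)\}.
\end{eqnarray*}
The multiple decision function (MDF) $\delta^\dagger(q)$ rejects the
hypotheses with $\alpha_m\le\alpha^\dagger(q)$, and $\delta^*(q)$ rejects
those with $\alpha_m\le\alpha^*(q)$. These are the members of
$\mathfrak{C}^\dagger$ and $\mathfrak{C}^*$. When all the $A_m$ coincide, (A4)
holds and $\delta^*(q)$ is BH. For an MDF with rejection set $\R$,
\[
\mathrm{FWER}=\Pr\{\R\cap\M_0\ne\emptyset\},\qquad
\FDP=\frac{|\R\cap\M_0|}{\max(|\R|,1)},\qquad \FDR=E[\FDP].
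\]

Our lower bounds use only simple models. Let $\mathcal{P}_M$ consist of the
models in which all $M$ statistics are independent and take values in a
finite set $\{1,\ldots,N\}$, the null statistics have a common mass function
$f>0$, the others have a common mass function $g$, and $g_a/f_a$ is
nonincreasing in $a$. The number $N$ is arbitrary. In such a model each
$\delta_m(\alpha)$ is a Neyman--Pearson most powerful test.

A {\em tie-respecting scheme} $\sigma$ draws standard uniform variables
$V_1,\ldots,V_N$, independently of $X$, and sets $U_m=V_{T_m}$. The joint law
of the $V_a$ is arbitrary and may depend on $M$, $q$ and $f$. The common
randomizer is the scheme with $V_1=\cdots=V_N$. Define
\[
W_\sigma(M,q)=\sup_{\mathcal{P}_M}\
\{\FDR\mbox{ of BH at level $q$ under the scheme }\sigma\}.
\]

\section{Main Theorems and Worst-Case Error Rates}
\label{sec-main}

This section states the results and discusses them. The proofs are in
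Section \ref{sec-proofs}. The first class causes no difficulty.

\begin{theo}
\label{theo-FWER}
Assume (T1), (T2), (A1) and (A2). With a common randomizer, the FWER of
$\delta^\dagger(q)$ is at most $q$.
\end{theo}

The second class fails already for two true null hypotheses. Let $T_1$ and
$T_2$ be binary, each taking its lower value with probability $q/2$. BH makes
a rejection if either statistic takes that value. Otherwise both $P$-values
equal $q/2+U(1-q/2)$, and both hypotheses are rejected when $U\le q/(2-q)$.
Hence
\begin{equation}
\label{two}
\FDR=1-(1-q/2)^2+(1-q/2)^2\frac{q}{2-q}=\frac{3q-q^2}{2},
\end{equation}
which is $0.07375$ at $q=0.05$.

To describe the general case, write
\[
L=\log M,\qquad \ell=\log(1/q).
\]
Let $\psi(\lambda)=1-\lambda+\lambda\log\lambda$ on $[0,1]$, with
$0\log0=0$, and let $\psi(\lambda)=0$ for $\lambda>1$. For $\mu\in[0,1]$ put
\[
\Psi(\mu)=\int_\mu^1\psi(\lambda)\,d\lambda
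=\frac14-\mu+\frac34\mu^2-\frac12\mu^2\log\mu,
\]
and define
\begin{equation}
\label{Gamma}
\Gamma(L,\ell)=\min_{0\le\mu\le1}\left\{\mu\ell+2\sqrt{L\Psi(\mu)}\right\}.
\end{equation}
The choices $\mu=0$ and $\mu=1$ give $\Gamma\le\min(\sqrt L,\ell)$. Moreover,
\begin{equation}
\label{regimes}
\Gamma(L,\ell)=\sqrt L\ \mbox{ if }\ \ell\ge2\sqrt L,\qquad
\Gamma(L,\ell)\sim\ell\ \mbox{ if }\ \ell=o(\sqrt L).
\end{equation}
The first assertion holds because, for $\mu\le1/2$, the difference
$\Psi(\mu)-(1/2-\mu)^2=\mu^2\{2\log(1/\mu)-1\}/4$ is nonnegative. The second
holds because $\Psi$ is bounded away from zero on $[0,\mu_0]$ for each
$\mu_0<1$.

\begin{theo}
\label{theo-upper}
Assume (T1), (T2), (A1), (A2) and (A4). With a common randomizer, for every
$M\ge1$ and $q\in(0,1)$, the MDF $\delta^*(q)$ satisfies
\[
\FDR\le q\,\min\left\{\log(e/q),\ \ 2+\sqrt{\log M},\ \
3+\Gamma(L,\ell)\right\}.
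\]
\end{theo}

\begin{theo}
\label{theo-lower}
Let $\sigma$ range over the tie-respecting schemes.
\begin{itemize}
\item[(i)] For every $q\in(0,1)$,
$\ \liminf_{M\to\infty}\inf_\sigma W_\sigma(M,q)\ge q\log(e/q)$.
\item[(ii)] As $M\to\infty$ and $q\to0$ in any manner,
\[
\inf_\sigma W_\sigma(M,q)\ge(1-o(1))\,q\,\Gamma(L,\ell).
\]
\item[(iii)] If $\sigma$ takes $V_1,\ldots,V_N$ to be independent, then
$\lim_{M\to\infty}W_\sigma(M,q)=1$ for every $q\in(0,1)$.
\end{itemize}
\end{theo}

The two theorems match. Let $W(M,q)$ be the supremum of the FDR, with a
common randomizer, over all models and size functions allowed in
Theorem \ref{theo-upper}. Since $\Gamma$ is nondecreasing in $L$,
(\ref{regimes}) gives $\Gamma\ge\min(\sqrt L,\ell/2)$. The additive constant
$3$ is therefore negligible when $L,\ell\to\infty$, and we obtain
\begin{eqnarray}
&\displaystyle \sup_MW(M,q)=\lim_{M\to\infty}W(M,q)=q\log(e/q);&\label{fixedq}\\
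&W(M,q)\sim q\,\Gamma(\log M,\log(1/q))\quad\mbox{as }M\to\infty,\ q\to0.&
\label{joint}
\end{eqnarray}
In particular,
\[
W(M,q)\sim q\sqrt{\log M}\quad\mbox{as }M\to\infty\mbox{ with }
q\le e^{-2\sqrt{\log M}}.
\]
These worst cases are approached by BH itself, applied to most powerful tests
in a two-group model. In both limits the common randomizer is minimax for BH
among tie-respecting schemes. Part (iii) shows that the choice of scheme
matters. Letting the observed value seed the random number generator may look
closer to separate randomization, but it leaves no FDR guarantee that is
uniform in $M$.

It is useful to compare these results with the general bounds available. The
bound of Benjamini and Yekutieli \cite{BY} applies here and gives the factor
$\sum_{k\le M}1/k\sim\log M$. Our null $P$-values are independent given $U$.
Li and Zhang \cite{LZ} determine the worst-case FDR of BH when the $P$-values
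are conditionally independent and the nulls are conditionally identically
distributed. They find that $(qM_0/M)\sum_{k\le M}1/k$ is asymptotically
attained as $q\to0$ whenever $M\ge2M_0-2$. Conditional independence alone
therefore cannot give the order $\sqrt{\log M}$. The function $q\log(e/q)$
also occurs in Su's FDR-linking theorem \cite{Su}, as a bound when the null
$P$-values satisfy the Simes inequality and the others are arbitrary. That
bound does not cover the present case, since by (\ref{two}) the Simes
inequality fails.

\section{Proofs of the Main Theorems}
\label{sec-proofs}

Theorems \ref{theo-FWER} and \ref{theo-upper} are trivial if $M_0=0$, so we
assume $M_0\ge1$. For $m\in\M_0$ and $t\ge0$ let
$G_m(t,u)=\Pr\{P_m(u)\le t\}$. This function is nonincreasing in $u$, and
$\int_0^1G_m(t,u)\,du=\min(t,1)$. Consequently,
\begin{equation}
\label{markov}
G_m(t,u)\le\frac1u\int_0^uG_m(t,v)\,dv\le\frac tu.
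\end{equation}

\subsection{Of Theorem \ref{theo-FWER}}

\begin{proof}
Let $\beta\in(0,1)$ solve $\prod_{m\in\M_0}[1-A_m(\beta)]=1-q$, and put
$\alpha_0=\min_{m\in\M_0}\alpha_m$. Suppose that $\alpha_0>\beta$. For
$\alpha\in(\beta,\alpha_0]$ the product defining $\alpha^\dagger(q)$ contains
every null index, and so is less than $1-q$. Thus
$\alpha^\dagger(q)\le\beta<\alpha_0$, and no true null hypothesis is rejected.
It follows from (T2) that
\[
1-\mathrm{FWER}\ge\Pr\{\alpha_0>\beta\}
=\int_0^1\prod_{m\in\M_0}[1-G_m(A_m(\beta),u)]\,du.
\]
The factors are nonnegative and nondecreasing in $u$. By repeated use of
Chebyshev's integral inequality, the integral of their product is at least
the product of their integrals, which is $1-q$.
\end{proof}

\subsection{Of Theorem \ref{theo-upper}}

The main step is an inequality for one test whose threshold decreases as the
randomizer increases.

\begin{lemm}
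\label{lemm-one}
Let $m\in\M_0$ and $c>0$, and let $\tau:(0,1)\to\{c,2c,\ldots,Mc\}$ be
nonincreasing. Then
\[
\int_0^1\frac{G_m(\tau(u),u)}{\tau(u)}\,du\le2+\sqrt L,\qquad
\int_q^1\frac{G_m(\tau(u),u)}{\tau(u)}\,du\le2+\Gamma(L,\ell).
\]
\end{lemm}

\begin{proof}
We drop the index $m$. Call a nonempty open interval $(F(x-),F(x))$ a
{\em gap}. Distinct gaps are disjoint.

We first locate the points where the integrand exceeds one. If $t$ lies in no
gap, then $P(u)\le t$ implies $F(T)\le t$, so that $G(t,u)\le t$. If $t$ lies
in the gap $(h^-,h)=(F(x-),F(x))$, then $P(u)\le t$ implies $T\le x$, so that
$G(t,u)\le h$. If in addition $t<uh$, then $P(u)>t$ on $\{T=x\}$, and
$G(t,u)\le h^-<t$.

Let $v\in\{0,q\}$ be the lower limit of integration. For a gap $\gamma$ with
upper endpoint $h_\gamma$, put
\[
E_\gamma=\{u\in(v,1):\ \tau(u)\in\gamma,\ \tau(u)\ge uh_\gamma\}.
\]
These sets are disjoint, and outside their union the integrand is at most
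one. Only finitely many are nonempty, and we discard the other gaps. If none
remains, the integral is at most one and we are done. Otherwise define
\[
t_\gamma=\min_{u\in E_\gamma}\tau(u),\qquad r_\gamma=h_\gamma/t_\gamma>1.
\]
On $E_\gamma$ the integrand is at most $r_\gamma$. We claim that
\begin{equation}
\label{inclusion}
E_\gamma\subseteq(v,1/r_\gamma].
\end{equation}
Choose $u'\in E_\gamma$ with $\tau(u')=t_\gamma$, let $u\in E_\gamma$, and put
$u''=\max(u,u')\in E_\gamma$. Since $\tau$ is nonincreasing,
$\tau(u'')=t_\gamma$. Hence $u\le u''\le t_\gamma/h_\gamma$, as claimed.

Number the gaps $0,1,\ldots,n$ so that $r_0\ge r_1\ge\cdots\ge r_n$. Set
$r_{n+1}=1$ and $d_j=\log(r_j/r_{j+1})\ge0$. By (\ref{inclusion}), the sets
$E_0,\ldots,E_j$ are disjoint subsets of $(0,1/r_j]$. With $|\cdot|$ denoting
Lebesgue measure, we get
\begin{eqnarray}
\int_v^1\frac{G(\tau(u),u)}{\tau(u)}\,du
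&\le&1+\sum_{i=0}^n(r_i-1)|E_i|\nonumber\\
&=&1+\sum_{j=0}^n(r_j-r_{j+1})\sum_{i=0}^j|E_i|\nonumber\\
&\le&2+\sum_{j=1}^n(1-e^{-d_j}).\label{gain}
\end{eqnarray}

Next we constrain the $d_j$. The intervals $[t_\gamma,h_\gamma)$ are disjoint
and have their left endpoints in $[c,Mc]$. All but the rightmost are
therefore contained in $[c,Mc]$, and the logarithmic lengths $\log r_\gamma$
of these add up to at most $L$. Omitting the largest $r_\gamma$ instead of the
rightmost cannot increase this sum. Thus
\begin{equation}
\label{cost}
\sum_{j=1}^njd_j=\sum_{i=1}^n\log r_i\le L.
\end{equation}
When $v=q$, (\ref{inclusion}) also gives $r_0<1/q$, and so
$\sum_{j=1}^nd_j\le\ell$.

For $\lambda>0$ we have $\sup_{d\ge0}(1-e^{-d}-\lambda d)=\psi(\lambda)$. Apply
this with $\lambda=\mu+j/K$, where $\mu\in[0,1]$ and $K>0$. Since $\psi$ is
nonincreasing, $\sum_{j\ge1}\psi(\mu+j/K)\le K\Psi(\mu)$. By (\ref{cost}),
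\[
\sum_{j=1}^n(1-e^{-d_j})\le\mu\sum_{j=1}^nd_j+\frac LK+K\Psi(\mu).
\]
The infimum of the last two terms over $K$ is $2\sqrt{L\Psi(\mu)}$. For $v=0$
take $\mu=0$, and for $v=q$ minimize over $\mu$. Substitution in (\ref{gain})
gives the two inequalities.
\end{proof}

We now prove the theorem. The reduction to a single test is the familiar
leave-one-out argument; see \cite{FZ,RW}.

\medskip
\begin{proof}
For $k=0,\ldots,M$, let $\theta_k$ solve $A_\bullet(\theta_k)=qk$, and let
\[
R=\max\{k:S(\theta_k)\ge k\}.
\]
By maximality, $S(\theta_R)=R$, so $\theta_R$ satisfies
$A_\bullet(\theta_R)\le qS(\theta_R)$. Conversely, if
$A_\bullet(\alpha)\le qS(\alpha)$ and $S(\alpha)=k$, then $\alpha\le\theta_k$ and
$S(\theta_k)\ge k$, whence $\alpha\le\theta_R$. Therefore
$\alpha^*(q)=\theta_R$, and $\delta^*(q)$ makes exactly $R$ rejections. Put
$c=q/M_0$. By (A4), $A_m(\theta_k)\le ck$ for $m\in\M_0$.

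For $m\in\M_0$, let $R_m(u)$ be the value of $R$ when the $m$th $P$-value is
$0$ and the others are $P_j(u)$, $j\ne m$. The function $R_m(\cdot)$ takes
values in $\{1,\ldots,M\}$. It is nonincreasing, because every $P_j(\cdot)$ is
nondecreasing, and by (T2) it is independent of $T_m$. Put
$\tau_m(u)=cR_m(u)$.

Suppose that $U=u$ and that the $m$th hypothesis is rejected. Replacing its
$P$-value by $0$ then leaves $S(\theta_k)$ unchanged for all $k\ge R$. Hence
$R=R_m(u)$ and $P_m(u)\le\tau_m(u)$. Writing $\rho(u)=E[\FDP\mid U=u]$ and
integrating out $T_m$, we obtain
\begin{equation}
\label{loo}
\rho(u)\le\sum_{m\in\M_0}E\left[\frac{I\{P_m(u)\le\tau_m(u)\}}{R_m(u)}\right]
=\frac q{M_0}\sum_{m\in\M_0}E\left[\frac{G_m(\tau_m(u),u)}{\tau_m(u)}\right].
\end{equation}

Now $\FDR=\int_0^1\rho(u)\,du$ and $\rho\le1$. By (\ref{markov}) and
(\ref{loo}),
\[
\FDR\le\int_0^1\min(1,q/u)\,du=q\log(e/q).
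\]
Alternatively, integrate (\ref{loo}) over $(0,1)$, exchange integral and
expectation, and apply Lemma \ref{lemm-one} to each realization of $\tau_m$.
This gives $\FDR\le q(2+\sqrt L)$. Doing the same over $(q,1)$, and using
$\rho\le1$ on $(0,q]$, gives $\FDR\le q+q\{2+\Gamma(L,\ell)\}$.
\end{proof}

The bound $q\log(e/q)$ did not use the special form (\ref{pvalue}). It used
only (\ref{markov}) and the independence, given $U$, of each null $P$-value
from all the others. It therefore holds whenever the $P$-values are
conditionally independent and stochastically nondecreasing given a real
latent variable, with uniform null margins; one writes the latent variable as
a nondecreasing function of $U$. These are the monotone unidimensional latent
variable models of \cite{HR}. BH is known to exceed its level in some of them
\cite[Example 3]{LZ}. Theorem \ref{theo-lower}(i) shows that its exact worst
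case over this family is $q\log(e/q)$.

\subsection{Of Theorem \ref{theo-lower}}

All three parts come from one construction. Its null masses grow rapidly, and
BH reaches the $a$th value, with high probability, as soon as $V_a$ falls
below a prescribed number $u_a$.

\begin{lemm}
\label{lemm-model}
Let $0<\epsilon\le1/20$ and $1=u_1\ge u_2\ge\cdots\ge u_n\ge q$, and suppose
that
\begin{equation}
\label{room}
M\epsilon^{n+4}\prod_{a=1}^nu_a\ge1.
\end{equation}
There is a model in $\mathcal{P}_M$, with $N=n+1$, in which BH satisfies
\[
\FDR\ge(1-11\epsilon)\,q\,E[1/u_{a^*}],\qquad
a^*=\max\{a\le n:V_a\le u_a\},
\]
under every tie-respecting scheme.
\end{lemm}

\begin{proof}
Let the number of false null hypotheses be $M_1=\lceil\epsilon M\rceil$, so
that $M_0=M-M_1$. By (\ref{room}), $M_1\le2\epsilon M$. Put
$\kappa=1+3\epsilon$. Take positive numbers $f_1,\ldots,f_n$ with
$f_{a-1}=\epsilon u_af_a$ for $2\le a\le n$, and set
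\[
z_a=\frac{Mu_af_a}{q},\qquad g_a=\frac{\kappa z_a-M_0f_a}{M_1},\qquad a\le n.
\]
Since $z_a\ge Mf_a$, we have $M_1g_a\ge3\epsilon Mf_a>0$. Choose the common
scale of the $f_a$ so that $\sum_{a\le n}g_a=1$. Then
$\sum_{a\le n}f_a\le M_1/(3\epsilon M)\le2/3$. Complete the two mass functions
with $f_{n+1}=1-\sum_{a\le n}f_a$ and $g_{n+1}=0$. For $a\le n$ the ratio
$g_a/f_a=(\kappa Mu_a/q-M_0)/M_1$ is nonincreasing, so the model belongs to
$\mathcal{P}_M$. The expected number of statistics equal to $a\le n$ is
$\kappa z_a$.

Note that $z_{a-1}=\epsilon u_{a-1}z_a\le\epsilon z_a$. It follows that
$\epsilon M\le\kappa\sum_{a\le n}z_a\le\kappa z_n/(1-\epsilon)$, and so
$z_n\ge\epsilon^2M$. By (\ref{room}),
\begin{equation}
\label{zone}
z_1\ge M\epsilon^{n+1}\prod_{a=1}^nu_a\ge\epsilon^{-3}.
\end{equation}
Let $h_a=f_1+\cdots+f_a$ and $h_0=0$. A statistic equal to $a$ has $P$-value
$p_a=h_{a-1}+V_af_a$. For $2\le a\le n$ we have
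$h_{a-1}\le f_{a-1}/(1-\epsilon)\le2\epsilon u_af_a$. Thus, for every $a\le n$,
\begin{equation}
\label{small}
V_a\le u_a\quad\Longrightarrow\quad p_a\le(1+2\epsilon)qz_a/M.
\end{equation}

We next express the FDR through the counts $C_a=\#\{j:T_j\le a\}$. The $p_a$
are positive and increasing, so BH rejects exactly the hypotheses with
$T_j\le\hat a$, where $\hat a=\max\{a\le n+1:p_a\le qC_a/M\}$ and
$\max\emptyset=0$. Fix $m\in\M_0$, and define
\[
C_a'=1+\#\{j\ne m:T_j\le a\},\qquad b=\max\{a\le n+1:p_a\le qC_a'/M\}.
\]
On $\{T_m\le a\}$ we have $C_i=C_i'$ for all $i\ge a$, so on this event
$\hat a=a$ if and only if $b=a$. The statistic $T_m$ is independent of
$(b,C_1',\ldots,C_{n+1}')$. By symmetry among the null hypotheses,
\begin{equation}
\label{identity}
\FDR=M_0\sum_{a=1}^{n+1}E\left[\frac{I\{T_m\le a\}I\{b=a\}}{C_a'}\right]
=E\left[\frac{M_0h_b}{C_b'};\ b\ge1\right].
\end{equation}

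For $a\le n$, the count $C_a'$ is one plus a sum of independent indicators,
and its mean is $\kappa\sum_{i\le a}z_i+1-h_a$. Hence
\[
\kappa z_a\le E[C_a']\le\frac{\kappa z_a}{1-\epsilon}+1,\qquad
\mathrm{Var}(C_a')\le\frac{\kappa z_a}{1-\epsilon}\le2z_a.
\]
Let $B$ be the event that $|C_a'-E[C_a']|\le\epsilon z_a$ for all $a\le n$.
By Chebyshev's inequality and (\ref{zone}),
\[
\Pr(B^c)\le\sum_{a=1}^n\frac{2}{\epsilon^2z_a}\le\frac{2\epsilon}{1-\epsilon}
\le3\epsilon.
\]
Since $1\le\epsilon^3z_a$ and $\epsilon\le1/20$, on $B$ we have
\begin{equation}
\label{counts}
(1+2\epsilon)z_a\le C_a'\le(1+6\epsilon)z_a,\qquad a\le n.
\end{equation}

Because $u_1=1$, we always have $a^*\ge1$. On $B$, (\ref{small}) and
(\ref{counts}) show that $b\ge a^*$. If $b\le n$, then
\[
\frac{M_0h_b}{C_b'}\ge\frac{(1-2\epsilon)Mf_b}{(1+6\epsilon)z_b}
\ge(1-8\epsilon)\frac q{u_b}\ge(1-8\epsilon)\frac q{u_{a^*}}.
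\]
If $b=n+1$, the left side equals $M_0/M\ge1-2\epsilon$, and the same lower
bound holds because $u_{a^*}\ge q$. Finally, $B$ is determined by $X$ and so
is independent of $a^*$. Thus (\ref{identity}) gives
$\FDR\ge(1-3\epsilon)(1-8\epsilon)\,q\,E[1/u_{a^*}]$.
\end{proof}

It remains to choose the $u_a$ for each part of the theorem.

\medskip
\begin{proof}
Fix $\epsilon\in(0,1/20]$. For part (iii), take $u_2=\cdots=u_n=q$. With
independent $V_a$,
\[
q\,E[1/u_{a^*}]\ge\Pr\{a^*\ge2\}=1-(1-q)^{n-1}.
\]
Condition (\ref{room}) holds for all large $M$. Let $M\to\infty$, then
$n\to\infty$, and then $\epsilon\to0$.

For the other parts, observe that under every scheme
$\Pr\{a^*\ge a\}\ge\Pr\{V_a\le u_a\}=u_a$. Therefore
\begin{equation}
\label{coupling}
E\left[\frac1{u_{a^*}}\right]
=1+\sum_{a=2}^n\left(\frac1{u_a}-\frac1{u_{a-1}}\right)\Pr\{a^*\ge a\}
\ge1+\sum_{a=2}^n\left(1-\frac{u_a}{u_{a-1}}\right).
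\end{equation}
Given $d_1,\ldots,d_J\ge0$, take $n=J+1$ and
$u_a=\exp(-\sum_{j=n-a+1}^Jd_j)$. Then $\sum_a\log(1/u_a)=\sum_jjd_j$. By
Lemma \ref{lemm-model} and (\ref{coupling}), the conditions
\begin{equation}
\label{feasible}
\sum_{j=1}^Jd_j\le\ell,\qquad\sum_{j=1}^Jjd_j+(J+5)\log(1/\epsilon)\le L
\end{equation}
imply that
\begin{equation}
\label{value}
\inf_\sigma W_\sigma(M,q)\ge(1-11\epsilon)\,qD,\qquad
D=1+\sum_{j=1}^J(1-e^{-d_j}).
\end{equation}

For part (i), fix $J$ and take $d_j=\ell/J$. Then (\ref{feasible}) holds for
all large $M$, and $D=1+J(1-e^{-\ell/J})$. This tends to $1+\ell=\log(e/q)$
as $J\to\infty$. Now let $\epsilon\to0$.

For part (ii), it suffices to treat sequences along which $L,\ell\to\infty$
and $\ell/\sqrt L\to s\in[0,\infty]$. We shall satisfy (\ref{feasible})
eventually, with $\liminf D/\Gamma(L,\ell)\ge1-\epsilon$. The assertion then
follows from (\ref{value}) on letting $\epsilon\to0$.

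If $s=0$, take $J=\lfloor\ell/\epsilon\rfloor$ and $d_j=\epsilon$. The first
condition in (\ref{feasible}) holds, and the left side of the second is
$O(\ell^2)=o(L)$. Also
$D\ge1+(\ell/\epsilon-1)\epsilon(1-\epsilon)\ge(1-\epsilon)\ell
\ge(1-\epsilon)\Gamma(L,\ell)$.

If $s>0$, put $s'=\min(s,2)$. The function $\psi/\sqrt\Psi$ is continuous on
$[0,1)$ and equals $2$ at $0$. It tends to $0$ as $\mu\uparrow1$, because
$\psi(\mu)\sim(1-\mu)^2/2$ and $\Psi(\mu)\sim(1-\mu)^3/6$. We may thus fix
$\mu\in[0,1)$ with $\psi(\mu)=s'\sqrt{\Psi(\mu)}$, taking $\mu=0$ if $s\ge2$.
Put
\[
K=(1-\epsilon)\sqrt{L/\Psi(\mu)},\qquad J=\lfloor(1-\mu)K\rfloor,\qquad
d_j=-\log(\mu+j/K).
\]
Since $\psi'(\lambda)=\log\lambda$ on $(0,1)$, comparison of sums with
integrals gives
\begin{eqnarray*}
\sum_{j=1}^Jd_j&\le&K\int_\mu^1\log(1/\lambda)\,d\lambda
=K\psi(\mu)=(1-\epsilon)s'\sqrt L,\\
\sum_{j=1}^Jjd_j&\sim&K^2\int_\mu^1(\lambda-\mu)\log(1/\lambda)\,d\lambda
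=K^2\Psi(\mu)=(1-\epsilon)^2L.
\end{eqnarray*}
As $J=O(\sqrt L)$, both conditions in (\ref{feasible}) eventually hold. By the
identity $(1-\mu)^2/2=\mu\psi(\mu)+2\Psi(\mu)$,
\[
D=1+\sum_{j=1}^J\left(1-\mu-\frac jK\right)\sim\frac{K(1-\mu)^2}2
=(1-\epsilon)\left\{\mu s'\sqrt L+2\sqrt{L\Psi(\mu)}\right\}.
\]
Either $\mu=0$ or $s'\sqrt L\sim\ell$. In both cases the expression in braces
is asymptotic to $\mu\ell+2\sqrt{L\Psi(\mu)}$, which is at least
$\Gamma(L,\ell)$.
\end{proof}

Part (i) remains true when the joint law of the $V_a$ may depend on the data,
provided that each $V_a$ is uniform given $X$. To see this, fix $q$,
$\epsilon$ and the $u_a$, and let $M\to\infty$ in the model of
Lemma \ref{lemm-model}. By (\ref{zone}), $Mf_a\ge qz_a\to\infty$. With
probability tending to one, for every $a\le n$ the count $C_a$ obeys the
bounds in (\ref{counts}) and includes at least $(1-3\epsilon)Mf_a$ null
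statistics. On that event $\hat a\ge a^*$ and
$\FDP\ge(1-9\epsilon)q/u_{a^*}$. Now apply (\ref{coupling}) conditionally on
$X$, and conclude as before.

\section{Representations of MDFs in Terms of One Randomizer}
\label{sec-rep}

Theorem \ref{theo-lower} concerns randomization of the $P$-values. It does
not prevent a valid MDF from treating ties equally and using a single
randomizer at the last step. We record one way to do so.

Let $\R$ be the rejection set of any randomized MDF, and define
\[
\xi_m=E\left[\left.\frac{I\{m\in\R\}}{\max(|\R|,1)}\,\right|X\right],\qquad
\phi_m=\sum_{j\in\M}\min(\xi_m,\xi_j).
\]
The $\xi_m$ are the inclusion rates of Dai, Lin, Xing and Liu \cite{DLXL}. Bai
and Ramdas \cite[Appendix C.3]{BR} use the same quantities to compare
arbitrary randomized rules based on e-values with nested ones; see also
\cite{BB,Ram}. The following proposition is in that spirit, and we claim no
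originality for the device.

\begin{prop}
\label{prop-last}
Let $U$ be standard uniform and independent of $X$, and let
$\R^\circ=\{m:U\le\phi_m\}$. In every model, $\R^\circ$ has the same FDR as
$\R$, and $\Pr\{m\in\R^\circ\mid X\}\ge\Pr\{m\in\R\mid X\}$ for all $m$.
\end{prop}

\begin{proof}
Condition on $X$ and relabel so that $\xi_1\ge\cdots\ge\xi_M$. Put
$\xi_{M+1}=\phi_{M+1}=0$. Then $\phi_1=\sum_j\xi_j\le1$ and
$\phi_k-\phi_{k+1}=k(\xi_k-\xi_{k+1})$. The latter is the probability that
$\R^\circ=\{1,\ldots,k\}$. The $m$th inclusion rate of $\R^\circ$ is therefore
$\sum_{k\ge m}(\xi_k-\xi_{k+1})=\xi_m$, and both MDFs have FDR equal to
$E[\sum_{m\in\M_0}\xi_m]$. Next let $Z_j=I\{j\in\R\}/\max(|\R|,1)$. We have
$I\{m\in\R\}=\sum_j\min(Z_m,Z_j)$, and taking conditional expectations gives
$\Pr\{m\in\R\mid X\}\le\phi_m$.
\end{proof}

As an application, let $\R$ come from BH with separate randomizers. Two
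hypotheses with the same null distribution and the same observed statistic
have equal inclusion rates, by symmetry. Hence $\R^\circ$ gives them the same
decision, and it controls the FDR at $q$.

\section{Towards the Calibration of Randomized MDFs}

A user who wants to keep the common randomizer in the $P$-values can restore
control by lowering the level. By Theorem \ref{theo-upper}, $\delta^*(q')$ has
FDR at most $q$ if
\[
q'\log(e/q')\le q\qquad\mbox{or}\qquad q'\le\frac{q}{2+\sqrt{\log M}}.
\]
By (\ref{fixedq}), the first condition is necessary for a level $q'$ that is
to work for all $M$. By (\ref{joint}), a divisor that is to work for all $q$
must be at least $(1-o(1))\sqrt{\log M}$. These costs are substantial, and
Proposition \ref{prop-last} avoids them at the price of computing the
inclusion rates.

Our lower bounds are asymptotic, and the models behind them have null masses
of very different sizes. We have not determined $W(M,q)$ exactly for finite
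$M$, nor the worst case within a given family such as binomial tests.

Several other lines of work address discreteness or randomization in multiple
testing. Randomized $P$-values are studied in \cite{HP}, and the practice of
reporting rejection probabilities in \cite{GM,KL,Hab}. Nonrandomized
procedures that exploit the discrete null distributions are given in
\cite{DDR}. Xu and Ramdas \cite{XR} use external randomization to enlarge the
rejection sets of procedures that are valid under arbitrary dependence. A
square root of a logarithm also appears in Lei's bounds of order
$q\sqrt{\log(1/q)}$ for correlated Gaussian tests \cite{Lei}. With a common
randomizer the square root falls instead on $\log M$, while the dependence on
the level can be as large as $q\log(1/q)$.

\end{document}
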